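# The Price of an Exact Prior in Sinkhorn Distributionally Robust Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** When noise samples are scarce, Sinkhorn distributionally robust (DR) control supplements them with a reference distribution that acts as a prior. As the regularization grows, the optimal linear policy moves from a Wasserstein DR policy to the $\mathcal H_2$ policy of the prior. We ask whether it can perform worse than both ends of this path when the prior is exactly the true noise law. It can, and we determine by how much. Consider standard Gaussian noise trajectories of dimension $s$, a fixed number of samples, a fixed regularization parameter, and a radius $cs$ with $c$ above an explicit threshold. In the worst case over time-varying plants, and at any fixed confidence level, the true cost of the Sinkhorn policy exceeds that of the best Wasserstein policy of the same radius by a factor of order exactly $s^{1/4}$. The upper bound rests on an interpolation property of causal closed-loop maps. For isotropic priors, an explicit correction of the radius reduces the factor to at most $5/3$. For anisotropic priors, large radii, and at least $s$ samples, the factor can be linear in $s$.

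## I. Introduction

A controller that is fitted to a few recorded disturbance trajectories may perform poorly on the next one. Distributionally robust (DR) control limits this risk by minimizing the largest expected cost over a set of noise laws near a nominal one. Wasserstein balls are a common choice, since they lead to tractable synthesis problems for quadratic costs [1]–[3]. With few samples, however, the ball must be large to contain the true law, and it is natural to supply additional information.

Cescon, Martin, and Ferrari-Trecate [4] do so through the Sinkhorn discrepancy, which penalizes relative entropy with respect to a Gaussian prior. Building on the duality theory of [5], they compute the optimal linear policy by convex programming. They also show that, at a fixed and sufficiently large radius, the ambiguity set shrinks from the Wasserstein ball to the prior as the regularization parameter $\epsilon$ increases. In their experiment, the true cost decreases with $\epsilon$ as well. Later work proves global optimality of linear policies for Gaussian centers [6] and treats safety constraints [7]. For Wasserstein balls, [8] bounds the suboptimality of the data-driven policy in terms of the radius.

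These results do not compare the true costs of the Sinkhorn and Wasserstein policies. Nested ambiguity sets give ordered worst-case costs, but they do not order the true costs of the minimizers. To our knowledge, the comparison has not been studied even in the case that is most favorable to the Sinkhorn method: *if the prior is exactly the true law, how much can it hurt to use it?*

This paper makes three contributions. First, we answer the question for isotropic Gaussian noise and a fixed number of samples. When $\epsilon$ is fixed and the radius is a sufficiently large multiple of the noise dimension $s$, the worst-case loss relative to the best Wasserstein policy is of order $s^{1/4}$. For fixed state and disturbance dimensions, this is the fourth root of the horizon. Second, we trace the loss to an effective radius that can grow while the ambiguity set shrinks, and we give a radius correction that bounds the loss by $5/3$ for isotropic priors. Last, we determine the worst-case loss for anisotropic priors, up to a universal constant, when the radius and the number of samples may be large.

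Our analysis uses the entropy functional of minimum-entropy $\mathcal H_\infty$ control [9] and the theory of triangular matrix completions [10], [11]. The closest antecedent of our main lemma is the simultaneous approximation theorem of Kaftal, Larson, and Weiss [12], see also [13]. We discuss it in Remark 1.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $|M|$ for the determinant. The principal submatrix of $M$ on an index set $J$ is $M_J$.

## II. Problem Formulation and Preliminaries

As in [4], consider the system
$$x_{t+1}=A_tx_t+B_tu_t+E_tw_t,\qquad x_t\in\mathbb R^d,\quad w_t\in\mathbb R^p,$$
over a horizon $N$. Let $\mathbf x$ and $\mathbf u$ stack the states and inputs at times $0,\dots,N-1$. The noise trajectory is $\mathbf w=(x_0,w_0,\dots,w_{N-2})\in\mathbb R^s$, where $s=d+(N-1)p$. The cost is $\|D^{1/2}(\mathbf x,\mathbf u)\|^2$ with $D\succeq0$. We call the system, the horizon, and $D$ together a *plant*.

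The designer has $n$ samples $\hat{\mathbf w}^1,\dots,\hat{\mathbf w}^n$, with empirical law $\hat{\mathbb P}_n$ and second moment
$$S=\frac1n\sum_{i=1}^n\hat{\mathbf w}^i(\hat{\mathbf w}^i)^\top .$$

### A. System level synthesis

A causal linear policy is described by its closed-loop maps $\mathbf x=\Phi_x\mathbf w$ and $\mathbf u=\Phi_u\mathbf w$ [14]. Here $\Phi_u$ is an arbitrary block lower-triangular matrix, and $\Phi_x$ is an affine function of $\Phi_u$. We identify the policy with
$$T=D^{1/2}\begin{bmatrix}\Phi_x\\ \Phi_u\end{bmatrix},\qquad Q_T=T^\top T,$$
so that its cost is $\mathbf w^\top Q_T\mathbf w$. These matrices $T$ form an affine space $\mathcal T$. We exclude the trivial case $0\in\mathcal T$.

### B. Characterization of the uncertainty

Let $\nu=\mathcal N(0,\Sigma)$, with $\Sigma\succ0$, be the prior. The ambiguity set $\mathbb B_{\rho,\epsilon}$ consists of the laws $\mathbb Q$ such that
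$$\inf_\pi\Big\{\mathbb E_\pi\|x-y\|^2+\epsilon\,\mathrm{KL}(\pi\,|\,\hat{\mathbb P}_n\times\nu)\Big\}\le\rho,$$
where $\pi$ ranges over couplings of $\hat{\mathbb P}_n$ and $\mathbb Q$. For $\epsilon=0$, this is the Wasserstein ball. The product coupling shows that $\nu\in\mathbb B_{\rho,\epsilon}$ for all $\epsilon$ whenever
$$\rho\ge\rho_\infty:=\operatorname{tr}S+\operatorname{tr}\Sigma .$$
This is also the condition under which the sets shrink to $\{\nu\}$ [4, Proposition 1].

For $Q\succeq0$, let $V_{\rho,\epsilon}(Q)$ be the supremum of $\mathbb E[\mathbf w^\top Q\mathbf w]$ over $\mathbb B_{\rho,\epsilon}$, and write $V_\rho=V_{\rho,0}$. These functions are convex and monotone in $Q$. For $g>\|Q\|$, define
$$\Delta(Q,g)=g\operatorname{tr}\big(SQ(gI-Q)^{-1}\big)=\frac1n\sum_{i=1}^n\max_{\mathbf w}\big\{\mathbf w^\top Q\mathbf w-g\|\mathbf w-\hat{\mathbf w}^i\|^2\big\},\tag{1}$$
$$\Psi(Q,g)=-g\log|I-Q/g|\ \ge\ \operatorname{tr}Q .$$

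We use two known duality results. By [1, Theorem 11], for $\rho>0$,
$$V_\rho(Q)=\inf_{g>\|Q\|}\{g\rho+\Delta(Q,g)\}\ \ge\ \rho\|Q\|.\tag{2}$$
For $\epsilon>0$, put $\tau=\epsilon/2$ and
$$\rho_{\min}=\tau\operatorname{tr}\big(S(\Sigma+\tau I)^{-1}\big)+\tau\log|I+\Sigma/\tau| .$$
By [4, Lemma 1], for $\rho>\rho_{\min}$ and $M=\lambda(I+\tau\Sigma^{-1})-Q$,
$$V_{\rho,\epsilon}(Q)=\inf_{\lambda:\,M\succ0}\Big\{\lambda(\rho-\operatorname{tr}S)+\lambda^2\operatorname{tr}(SM^{-1})-\lambda\tau\log\Big|\frac{\Sigma M}{\lambda\tau}\Big|\Big\}.\tag{3}$$

A *Wasserstein policy* $T_0$ minimizes $V_\rho(Q_T)$ over $\mathcal T$, and a *Sinkhorn policy* $T_\epsilon$ minimizes $V_{\rho,\epsilon}(Q_T)$. Both exist, since the objectives are finite, convex, and coercive in $T$, see (2) and (14) below. Wasserstein policies need not be unique.

When the prior is exact, the true cost of a policy is
$$H(T)=\operatorname{tr}(Q_T\Sigma).$$
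We denote its minimum by $H_\star$ and a minimizer, which is an $\mathcal H_2$ policy, by $T_\star$.

## III. The Price of an Exact Prior

We first identify the radius that a Sinkhorn policy effectively uses. We then state the main theorem and two complementary results, and close the section with the proof of the upper bound. Any isotropic prior reduces to $\Sigma=I$ by rescaling.

The following identity is proved in Appendix A.

**Proposition 1.** Let $\Sigma=I$, $\epsilon>0$, and $\rho>\rho_{\min}$. Define
$$r=(1+\tau)(\rho-\rho_{\min}),\qquad\beta=\tau(1+\tau).$$
Then
$$(1+\tau)^2\,V_{\rho,\epsilon}(Q)=\inf_{g>\|Q\|}\{gr+\Delta(Q,g)+\beta\Psi(Q,g)\}.\tag{4}$$

A comparison with (2) shows that regularization has two effects. It adds the penalty $\beta\Psi$, and it replaces $\rho$ by the *effective radius* $r$, where
$$r-\rho=\tau\big[\rho-\operatorname{tr}S-s(1+\tau)\log(1+1/\tau)\big].\tag{5}$$
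Thus $r$ can exceed $\rho$, although $\mathbb B_{\rho,\epsilon}$ lies inside the Wasserstein ball.

For a fixed number of samples from $\nu=\mathcal N(0,I)$, we have $\rho_\infty/s\to2$ in probability. The squared Wasserstein distance between $\hat{\mathbb P}_n$ and $\nu$ differs from $\rho_\infty$ by at most $2\sum_i\|\hat{\mathbf w}^i\|$, which is of order $\sqrt s$. Hence radii $\rho=cs$ with $c>2$ have the scale required to cover the true law.

**Theorem 1.** Let $\nu=\mathcal N(0,I_s)$, and let the samples be drawn independently from $\nu$. Fix $n\ge1$, $\epsilon>0$, $c>2$, and $\delta\in(0,1)$, and set $\rho=cs$. There are constants $C$ and $s_0$, depending only on $(n,\epsilon,c,\delta)$, such that the following hold for all $s\ge s_0$.

1. For every plant with noise dimension $s$, with probability at least $1-\delta$, we have $\rho\ge\rho_\infty$, and all Sinkhorn and Wasserstein policies satisfy
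$$H(T_\epsilon)\le C\,s^{1/4}\,H(T_0).$$
2. Suppose that $c>c_\epsilon:=1+(1+\epsilon/2)\log(1+2/\epsilon)$. Then there is a scalar time-varying plant, with diagonal $D$ and horizon $N=s$, for which the following holds with probability at least $1-\delta$. We have $\rho\ge\rho_\infty$, some Wasserstein policy satisfies $H(T_0)\le(1+Cs^{-1/2})H_\star$, and every Sinkhorn policy satisfies
$$H(T_\epsilon)\ge C^{-1}s^{1/4}\,H(T_0).$$

The threshold $c_\epsilon$ tends to $2$ as $\epsilon\to\infty$. So, for any $c>2$, point 2 applies to all sufficiently large $\epsilon$. One admissible pair is $c=3$, $\epsilon=2$.

The loss is caused by the change of radius (5). The next result, proved in Appendix C, shows that undoing this change leaves a bounded loss.

**Proposition 2.** Let $\Sigma=I$ and $\rho>0$, and let the plant and the samples be arbitrary. Let $T_\epsilon$ be a Sinkhorn policy for the corrected radius
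$$\rho_\epsilon=\rho_{\min}+\frac{\rho}{1+\tau}.$$
Then $H(T_\epsilon)\le\frac53H(T_0)$ for every $\epsilon>0$ and every Wasserstein policy $T_0$ of radius $\rho$. Moreover, $\rho_\epsilon\to\rho$ as $\epsilon\to0$, and $H(T_\epsilon)\to H_\star$ as $\epsilon\to\infty$. If $\rho\ge\rho_\infty$, then $\rho_\epsilon\ge\rho_\infty$.

An anisotropic prior also changes the effective transport cost, and the loss can then be larger. We prove the following in Appendix F.

**Proposition 3.** Fix $\epsilon>0$. Let $\sigma_-\le\sigma_+$ be the extreme eigenvalues of $\Sigma$, and put $\kappa=(\sigma_++\tau)/(\sigma_-+\tau)$.

1. For every plant, all samples, and every $\rho\ge\rho_\infty$, we have $H(T_\epsilon)\le4\kappa sH_\star$.
2. Let $0<\sigma_-<\sigma_+$, $n\ge s\ge3$, and $\delta\in(0,1)$. There are a scalar plant, a diagonal $\Sigma$ with these extreme eigenvalues, and a radius $\rho$ with the following property. With probability at least $1-\delta$ over independent samples from $\nu$, we have $\rho\ge\rho_\infty$, and all Wasserstein and Sinkhorn policies satisfy
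$$H(T_0)\le(1+\delta)H_\star,\qquad H(T_\epsilon)\ge\tfrac12\kappa(s-2)H_\star .$$

### A. Auxiliary results and proof of the upper bound

The first lemma replaces the logarithmic penalty in (4) by the true cost. Its proof, in Appendix B, adapts the usual first-order argument for logarithmic barriers [15].

**Lemma 1.** In the setting of Proposition 1, every Sinkhorn policy $T_\epsilon$ and every $T\in\mathcal T$ satisfy
$$V_r(Q_{T_\epsilon})+\tfrac85\beta H(T_\epsilon)\le V_r(Q_T)+\tfrac83\beta H(T).\tag{6}$$

The other two lemmas use causality. As $T$ ranges over $\mathcal T$, its columns range independently over translates of subspaces $\mathcal V_1\supseteq\dots\supseteq\mathcal V_s$, because later disturbances can be answered by fewer inputs. Choose an orthonormal basis of the output space whose last $\dim\mathcal V_j$ vectors span $\mathcal V_j$ for each $j$. This leaves $Q_T$ unchanged.

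In this basis, $\mathcal T$ consists of all matrices whose $i$-th row has prescribed entries on a set $J_i$. The sets $J_1\supseteq J_2\supseteq\cdots$ are terminal segments of $\{1,\dots,s\}$. Hence the *corner* $C_i$, formed by the rows $1,\dots,i$ and the columns $J_i$, is the same for all policies. We denote its last row by $a_i^\top$. Terms with $J_i=\emptyset$ are read as zero.

For $Q_T\prec\Omega$, define the entropy
$$f(T,\Omega)=\log|\Omega|-\log|\Omega-Q_T|=-\log|I-T\Omega^{-1}T^\top| ,$$
which is nonincreasing in $\Omega$. The next lemma is a weighted form of Arveson's distance formula [10] and of the maximum entropy principle for completions [11]. We include a proof in Appendix D.

**Lemma 2.** Let $\Omega\succ0$ and $P_i=\Omega_{J_i}-C_i^\top C_i$. Some $T\in\mathcal T$ satisfies $Q_T\prec\Omega$ if and only if $P_i\succ0$ for all $i$. In that case,
$$\mathcal E(\Omega):=\min_{T\in\mathcal T,\ Q_T\prec\Omega}f(T,\Omega)=\sum_i\log\big(1+a_i^\top P_i^{-1}a_i\big).$$

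The main step is the following interpolation property, proved in Appendix E. It gives one policy that is almost as robust as $T_a$ and whose average cost is controlled by $T_b$ alone.

**Lemma 3.** Let $T_a,T_b\in\mathcal T$ satisfy $Q_{T_a}\prec\Omega$ and $Q_{T_b}\prec\Omega$. For every $\mu\in(0,1]$, there is $T\in\mathcal T$ such that
$$Q_T\preceq(1-\mu)Q_{T_a}+\mu\Omega,\qquad\operatorname{tr}(\Omega^{-1}Q_T)\le\frac{15}{\mu}\operatorname{tr}(\Omega^{-1}Q_{T_b}).$$

*Remark 1 (Comparison with simultaneous approximation).* The convex combination $(1-\mu)T_a+\mu T_b$ has the first property, but in general not the second. The theorem of [12] gives, for $a>1$, a completion whose operator and Frobenius norms are within factors $a$ and $a/\sqrt{a^2-1}$ of their minima. There, the slack is a fraction of the optimal norm. In Lemma 3, it is a fraction of the gap $\Omega-Q_{T_a}$, which may be far smaller. We exploit this by choosing $\Omega$ with a nearly optimal worst-case cost.

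*Proof of Theorem 1, point 1.* Scale $D$ so that $\min_{\mathcal T}\|T\|=1$. Then $\|C_i\|\le1$ for all $i$, and $1\le H_\star\le s$.

*Step 1: a family of majorants.* For $g,y>0$, let $\Omega(g,y)=(I/g+S/y)^{-1}$. Denote the eigenvalues of $S$ by $\lambda_j$. At most $n$ of them are nonzero, so for $g'>g$,
$$\Delta(\Omega(g,y),g')=\sum_j\frac{g'\lambda_j}{g'/g-1+g'\lambda_j/y}\le ny .$$
Letting $g'\downarrow g$ in (2) gives
$$V_{\rho'}(\Omega(g,y))\le g\rho'+ny\qquad\text{for all }\rho'>0.\tag{7}$$

In the other direction,
$$\|T\|^2<g'\le g,\quad\Delta(Q_T,g')<y\quad\Longrightarrow\quad Q_T\prec\Omega(g,y),\quad\operatorname{tr}(SQ_T)<y.\tag{8}$$
Indeed, put $G=I-TT^\top/g'$. Then $0\prec G\preceq I$ and $\Delta(Q_T,g')=\operatorname{tr}(G^{-1}TST^\top)$. This gives the trace bound and $TST^\top\prec yG$. The latter implies $T\,\Omega(g,y)^{-1}T^\top\prec I$.

*Step 2: the optimal Wasserstein cost.* Let $\ell=\max_i\operatorname{tr}(C_iS_{J_i}C_i^\top)$. Each corner is a submatrix of $T_\star$. Writing $T_\star^j$ for the columns of $T_\star$, we get
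$$\ell\le\frac1n\sum_{l=1}^n\max_k\Big\|\sum_{j\ge k}\hat{\mathbf w}^l_j\,T_\star^j\Big\|^2 .$$
The terms of the inner sum are independent and centered, so Doob's $L^2$ inequality gives $\mathbb E\ell\le4H_\star$. By Markov's inequality and the law of large numbers, for large $s$, the event
$$\ell\le\bar\ell:=8H_\star/\delta,\qquad\operatorname{tr}S\le(c-1)s$$
has probability at least $1-\delta$. We work on this event, on which $\rho\ge\rho_\infty$. By (5) and $\tau\log(1+1/\tau)\le1$, both $\rho$ and $r$ lie in $[s,(1+\tau)cs]$.

Suppose that $1/g+\bar\ell/y<1$, and let $\Omega=\Omega(g,y)$. Then $C_i(\Omega^{-1})_{J_i}C_i^\top\prec I$, and therefore
$$C_i^\top C_i\prec\big((\Omega^{-1})_{J_i}\big)^{-1}\preceq\Omega_{J_i}.$$
Lemma 2 gives a policy with $Q_T\prec\Omega$. Optimizing (7) over such pairs $(g,y)$ yields
$$\min_{T\in\mathcal T}V_{\rho'}(Q_T)\le\Big(\sqrt{\rho'}+\sqrt{n\bar\ell}\Big)^2 .$$
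Since $H_\star\le\sqrt{sH_\star}$, there is a constant $K=K(n,\epsilon,c,\delta)$ such that
$$\min_{T\in\mathcal T}V_{\rho'}(Q_T)<\rho'+K\sqrt{sH_\star}\qquad\text{for }\rho'\in\{\rho,r\}.\tag{9}$$

*Step 3: a common majorant.* From now on, fix
$$y=K\sqrt{sH_\star},\qquad g=1+y/s\le1+K,\qquad\Omega=\Omega(g,y).$$
Let $T_b=T_0$, and let $T_a$ be a Wasserstein policy of radius $r$. Let $T$ be either of them and $\rho'$ its radius. By (2) and (9), there is $g'>\|T\|^2\ge1$ with $g'\rho'+\Delta(Q_T,g')<\rho'+y$. It follows that $g'\le g$ and $\Delta(Q_T,g')<y$. By (8),
$$Q_{T_a}\prec\Omega,\qquad Q_{T_b}\prec\Omega,\qquad\operatorname{tr}(\Omega^{-1}Q_{T_b})\le H(T_0)/g+1 .$$

*Step 4: interpolation.* Now let $T$ be the policy of Lemma 3. Since $\Omega\preceq gI$ and $H(T_0)\ge1$,
$$H(T)\le g\operatorname{tr}(\Omega^{-1}Q_T)\le\frac{15(2+K)}{\mu}H(T_0).$$
Convexity and monotonicity of $V_r$, together with (7) and $V_r(Q_{T_a})\ge r$, give
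$$V_r(Q_T)\le(1-\mu)V_r(Q_{T_a})+\mu(gr+ny)\le V_r(Q_{T_a})+\mu\,(r/s+n)\,y .$$
We insert both bounds in (6) and use $V_r(Q_{T_\epsilon})\ge V_r(Q_{T_a})$ to obtain
$$\tfrac85\beta H(T_\epsilon)\le\mu\,(r/s+n)K\sqrt{sH_\star}+\frac{40(2+K)\beta}{\mu}H(T_0).$$
Finally, $\sqrt{H_\star}\le H(T_0)$ and $r/s\le(1+\tau)c$. The choice $\mu=s^{-1/4}$ concludes the proof. ∎

## IV. A Worst-Case Example

We now prove point 2 of Theorem 1. The plant is built so that the increase from $\rho$ to $r$ makes a very small reduction of $\|T\|$ worthwhile, and this reduction requires many inputs to act strongly. All constants depend only on $(n,\epsilon,c,\delta)$, and $s$ is taken sufficiently large.

*1) The plant.* Split the noise as $\mathbf w=(z,v,\omega)$, with $v\in\mathbb R^k$, $\omega\in\mathbb R^{m+1}$, and $z\in\mathbb R^{s-k-m-1}$. The scalar system has three phases.

In the first two phases, $A_t=B_t=0$ and $E_t=1$, so the state runs through the entries of $z$ and then those of $v$. The state weight is zero in the first phase and $b^2$ in the second. In the third phase, restarting the time index,
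$$x_1=u_0+\eta\omega_1,\qquad x_{j+1}=x_j+\eta u_j+\eta\omega_{j+1}\quad(1\le j<m),\qquad x_{m+1}=x_m+\eta u_m+\omega_{m+1}.$$
The inputs $u_1,\dots,u_m$ and the terminal state have unit weight, and all remaining weights are zero. The cost is thus
$$b^2\|v\|^2+\sum_{j=1}^mu_j^2+\Big(u_0+\eta\sum_{j=1}^m(\omega_j+u_j)+\omega_{m+1}\Big)^2,\tag{10}$$
where $u_j$ may depend on $z$, $v$, and $\omega_1,\dots,\omega_j$. Every policy satisfies $\|T\|\ge1$ and $H(T)\ge kb^2+1$.

*2) Choice of the parameters.* By (5), $r/s$ converges in probability to $c+\tau(c-c_\epsilon)>c$. Choose $\vartheta>1$ such that $\vartheta^4c$ is smaller than this limit. Put $\bar v=\frac1n\sum_i\|\hat v^i\|^2$, and fix $k$ so large that $k/\vartheta\le\bar v\le\vartheta k$ with probability at least $1-\delta/4$. Set
$$b^2=\Big(1+\sqrt{k/(\vartheta^2cs)}\Big)^{-1}.$$
There is a constant $K_0>0$ such that
$$b^2\Big(1+\sqrt{k/(\vartheta cs)}\Big)\ge1+2K_0s^{-1/2}.\tag{11}$$
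Let $m=\lfloor c_0s^{1/4}\rfloor$, with $c_0>0$ fixed below, and define $\eta>0$ by $m\eta^2=K_0s^{-1/2}$. The plant does not depend on the samples.

Let $\hat Z$ and $\hat W$ have columns $\hat z^i$ and $\hat\omega^i$. Define
$$G=\hat W(\hat Z^\top\hat Z)^{-1}\hat Z^\top,\qquad\xi=\|G\|^2,$$
so that $G\hat z^i=\hat\omega^i$. We have $\hat Z^\top\hat Z/s\to I_n$ in probability and $\mathbb E\|\hat W\|_F^2=n(m+1)$. By Markov's inequality, the following hold simultaneously with probability at least $1-\delta$:
$$\xi\le\frac{8nm}{\delta s},\qquad k/\vartheta\le\bar v\le\vartheta k,\qquad r\ge\vartheta^4cs,\qquad\rho\ge\rho_\infty .$$
We work on this event.

*3) Two comparison policies.* Put $\tilde\omega=\omega-Gz$. This vector vanishes on every sample, and the map $(z,\omega)\mapsto\tilde\omega$ has squared norm $1+\xi$. Both policies use
$$u_0=-\eta\sum_{j\le m}(Gz)_j-(Gz)_{m+1}.$$
For $j\ge1$, the *idle* policy $T_{\rm id}$ sets $u_j=0$, and the *deadbeat* policy $T_{\rm db}$ sets $u_j=-\tilde\omega_j$. Their costs are, respectively,
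$$b^2\|v\|^2+\Big(\eta\sum_{j\le m}\tilde\omega_j+\tilde\omega_{m+1}\Big)^2\qquad\text{and}\qquad b^2\|v\|^2+\|\tilde\omega\|^2 .$$
Since $\xi=O(s^{-3/4})$, we obtain
$$\|T_{\rm id}\|^2\le(1+m\eta^2)(1+\xi)<1+2K_0s^{-1/2},\qquad H(T_{\rm id})\le kb^2+1+2K_0s^{-1/2},$$
$$\|T_{\rm db}\|^2=1+\xi,\qquad H(T_{\rm db})\le k+(m+1)(1+\xi)\le2m .$$

Every policy costs at least $b^2\|v\|^2$. Hence (1) gives, for $g>\|T\|^2$ and $\rho'>0$,
$$g\rho'+\Delta(Q_T,g)\ \ge\ \phi_{\rho'}(g):=g\rho'+\frac{gb^2\bar v}{g-b^2}.\tag{12}$$
Equality holds for the two comparison policies. Indeed, their matrices $Q_T$ are block diagonal with respect to $v$ and $(z,\omega)$, and the second block annihilates the samples.

*4) The idle policy is a Wasserstein policy.* On $(b^2,\infty)$, the function $\phi_\rho$ is minimized at $g_0=b^2(1+\sqrt{\bar v/\rho})$. By (11), $g_0>\|T_{\rm id}\|^2$. So (2) and (12) show that $T_0=T_{\rm id}$ is a Wasserstein policy. It satisfies $H(T_0)\le(1+2K_0s^{-1/2})H_\star$ and $H(T_0)\le k+2$.

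*5) Every Sinkhorn policy is expensive.* For $g\ge1$,
$$\phi_r'(g)\ge\phi_r'(1)=r-\vartheta^2cs\,\bar v/k\ge(\vartheta^4-\vartheta^3)cs .$$
Together with (2), (12), and Lemma 1, this gives
$$\phi_r(\|T_\epsilon\|^2)\le V_r(Q_{T_\epsilon})\le V_r(Q_{T_{\rm db}})+\tfrac83\beta H(T_{\rm db})\le\phi_r(1+\xi)+\tfrac{16}3\beta m .$$
Therefore $\|T_\epsilon\|^2\le1+K_1m/s$, where $K_1$ does not depend on $c_0$.

Fix $j\in\{1,\dots,m\}$, and apply $T_\epsilon$ to the trajectory
$$z=0,\quad v=0,\quad\omega_l=0\ \ (l<j),\quad\omega_l=1\ \ (j\le l\le m),\quad\omega_{m+1}=1/\eta.\tag{13}$$
By causality, $u_l=0$ for $l<j$, and $u_j$ equals the closed-loop gain from $\omega_j$ to $u_j$. Expanding the last square in (10) shows that the cost is at least
$$\sum_{l=j}^mu_l^2+2\sum_{l=j}^m(1+u_l)+\eta^{-2}=\sum_{l=j}^m(1+u_l)^2+\|\mathbf w\|^2 .$$
The norm bound on $T_\epsilon$ then implies
$$(1+u_j)^2\le\frac{K_1m}{s}\,(m+\eta^{-2})\le\frac{2K_1m^2}{K_0\sqrt s}\le\frac14$$
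for the choice $c_0=\sqrt{K_0/(8K_1)}$. All $m$ gains thus have magnitude at least $1/2$, and
$$H(T_\epsilon)\ge\frac m4\ge\frac{m}{4(k+2)}H(T_0).$$
This completes the proof of Theorem 1. ∎

*Remark 2 (Both ends of the path are good).* The gap also appears within the Sinkhorn path, so it is not an effect of selecting a favorable Wasserstein policy. Keep the plant, the samples, and $\rho$ fixed, and vary the regularization $\epsilon'$. The idle policy remains a Wasserstein policy for all radii near $\rho$, and $r\to\rho$ as $\epsilon'\to0$. Lemma 1 then gives $H(T_{\epsilon'})\le\frac53H(T_{\rm id})$ for all small $\epsilon'$. As $\epsilon'\to\infty$, we have $r/\beta\to0$, and Appendix C gives $H(T_{\epsilon'})\to H_\star$. In between, the cost reaches a constant multiple of $s^{1/4}H_\star$.

## V. Conclusion

Shrinking an ambiguity set toward the true law need not improve the resulting controller. For isotropic Gaussian noise, a fixed number of samples, fixed regularization, and radius $cs$ with $c>c_\epsilon$, the worst-case loss from an exact prior is of order $s^{1/4}$. Holding the effective radius constant bounds this loss by $5/3$ at no additional computational cost. These are worst-case statements over time-varying plants, and they are compatible with the gains observed in [4]. The sharp rates for time-invariant plants, for a growing number of samples, and for $2<c\le c_\epsilon$ remain open.

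## Appendix

### A. Proof of Proposition 1

We treat a general $\Sigma$ for later use. Put
$$\Lambda=\Sigma(\Sigma+\tau I)^{-1},\qquad\tilde Q=\Lambda^{1/2}Q\Lambda^{1/2},\qquad\tilde S=\Lambda^{1/2}S\Lambda^{1/2}.$$
Then $M=\Lambda^{-1/2}(\lambda I-\tilde Q)\Lambda^{-1/2}$, so
$$\lambda^2\operatorname{tr}(SM^{-1})=\lambda\operatorname{tr}\tilde S+\lambda\operatorname{tr}\big(\tilde S\tilde Q(\lambda I-\tilde Q)^{-1}\big),\qquad\Big|\frac{\Sigma M}{\lambda\tau}\Big|=|I+\Sigma/\tau|\,|I-\tilde Q/\lambda| .$$
Since $\operatorname{tr}S-\operatorname{tr}\tilde S=\tau\operatorname{tr}(S(\Sigma+\tau I)^{-1})$, formula (3) becomes
$$V_{\rho,\epsilon}(Q)=\inf_{\lambda>\|\tilde Q\|}\Big\{\lambda(\rho-\rho_{\min})+\lambda\operatorname{tr}\big(\tilde S\tilde Q(\lambda I-\tilde Q)^{-1}\big)+\tau\Psi(\tilde Q,\lambda)\Big\}.\tag{14}$$
For $\Sigma=I$, we have $\Lambda=I/(1+\tau)$, and the substitution $g=(1+\tau)\lambda$ gives (4). ∎

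### B. Proof of Lemma 1

By (1), the function $F(T,g)=gr+\Delta(Q_T,g)$ is jointly convex on the convex set $\{g>\|T\|^2\}$. For $Q=Q_{T_\epsilon}\ne0$, the objective in (4) diverges at both ends of its domain, so it attains its infimum at some $g_\epsilon$. The pair $(T_\epsilon,g_\epsilon)$ minimizes $F+\beta\Psi$. We scale $D$ so that $g_\epsilon=1$.

Fix $T\in\mathcal T$ and $g>\|T\|^2$. Let $\dot\Psi$ be the derivative of $\Psi$ at $(T_\epsilon,1)$ in the direction $(T-T_\epsilon,g-1)$. Optimality and the convexity of $F$ give
$$F(T_\epsilon,1)\le F(T,g)+\beta\dot\Psi.\tag{15}$$

Write a singular value decomposition $T_\epsilon=\sum_jt_ju_jv_j^\top$ with $t_j\in(0,1)$, and put $\alpha_j=u_j^\top Tv_j$. Then $\alpha_j^2\le g$ and $\sum_j\alpha_j^2\le H(T)$. For $t\in(0,1)$, abbreviate
$$q=t^2,\qquad y=\frac q{1-q},\qquad L=-\log(1-q),$$
so that $q\le L\le y$. Differentiation gives
$$\dot\Psi=\sum_j\Big[\frac{2t_j(\alpha_j-t_j)}{1-t_j^2}+(1-g)(y_j-L_j)\Big]\le\sum_j\psi(t_j,\alpha_j),$$
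where
$$\psi(t,\alpha)=\frac{2t\alpha}{1-q}-(y+L)-(y-L)\alpha^2 .$$
We claim that $\psi(t,\alpha)\le\frac83\alpha^2-\frac85t^2$ for all real $\alpha$. This gives $\dot\Psi\le\frac83H(T)-\frac85H(T_\epsilon)$. Then (6) follows from (15) by minimizing over $g$ and using $V_r(Q_{T_\epsilon})\le F(T_\epsilon,1)$.

The claim is a quadratic inequality in $\alpha$. It holds if
$$\chi:=15\Big[\big(\tfrac83+y-L\big)\big(y+L-\tfrac85q\big)-y(1+y)\Big]\ge0 .$$
Using $qy=y-q$, we find
$$\chi=y+40(L-q)+24qL-15L^2=e^L-15L^2+64L-41-(24L-40)e^{-L}.$$
Since $(24L-40)e^{-L}\le24e^{-8/3}<2$, we also have $\chi\ge e^L+P(L)$, where $P(L)=-15L^2+64L-43$. There are three cases.

- If $L\le1$, then $q\ge(1-e^{-1})L\ge\frac58L$. The first expression for $\chi$ is then nonnegative.
- If $1\le L\le3$, then $P(L)>0$, because $P$ is concave with $P(1)=6$ and $P(3)=14$.
- If $x=L-4\ge-1$, then $e^L\ge54(1+x+x^2/3)$ and $P(L)=-27-56x-15x^2$. Hence $\chi\ge27-2x+3x^2>0$. ∎

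### C. Proof of Proposition 2

The radius $\rho_\epsilon$ has effective radius $r=\rho$. We apply (6) with $T=T_0$ and use $V_\rho(Q_{T_0})\le V_\rho(Q_{T_\epsilon})$ to get the factor $5/3$. The limit $\rho_\epsilon\to\rho$ holds because $\rho_{\min}\to0$. The implication $\rho\ge\rho_\infty\Rightarrow\rho_\epsilon\ge\rho_\infty$ follows from $\log(1+1/\tau)\ge1/(1+\tau)$.

Finally, (4) and $\Psi(Q,g)\ge\operatorname{tr}Q$ give
$$\beta H(T_\epsilon)\le gr+\Delta(Q_{T_\star},g)+\beta\Psi(Q_{T_\star},g)\qquad\text{for all }g>\|T_\star\|^2 .$$
As $\epsilon\to\infty$, we have $\beta\to\infty$ and $r/\beta\to0$, so $\limsup H(T_\epsilon)\le\Psi(Q_{T_\star},g)$. The right-hand side tends to $H_\star$ as $g\to\infty$. ∎

### D. Proof of Lemma 2

Let $t_i^\top$ be the rows of $T$, and put $M_i=\Omega-\sum_{l\le i}t_lt_l^\top$. For every policy,
$$(M_i)_{J_i}=P_i,\qquad(M_{i-1})_{J_i}=P_i+a_ia_i^\top .$$
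If $Q_T\prec\Omega$, then all $M_i$ are positive definite, and so are all $P_i$.

Conversely, assume that all $P_i\succ0$, and suppose that $M_{i-1}\succ0$. Then
$$|M_i|/|M_{i-1}|=1-t_i^\top M_{i-1}^{-1}t_i,$$
and $M_i\succ0$ if and only if this number is positive. By the Schur complement formula, its maximum over the free entries of $t_i$ is
$$1-a_i^\top(P_i+a_ia_i^\top)^{-1}a_i=\big(1+a_i^\top P_i^{-1}a_i\big)^{-1}>0 .$$
This value does not depend on the free entries of earlier rows. Choosing the maximizing rows in order therefore gives a policy with $Q_T\prec\Omega$. It minimizes $f(T,\Omega)=\sum_i\log(|M_{i-1}|/|M_i|)$ and has the stated value. ∎

### E. Proof of Lemma 3

Write $Q_a=Q_{T_a}$, $Q_b=Q_{T_b}$, and $h=\operatorname{tr}(\Omega^{-1}Q_b)$. For $t>0$, define
$$\Omega_t=Q_a+t(\Omega-Q_a),\qquad\mathcal E_t=\mathcal E(\Omega_t).$$
Since $Q_a\prec\Omega_t$, the value $\mathcal E_t$ is well defined, and it is nonincreasing in $t$. We show that a policy attaining $\mathcal E_\mu$ has the required properties. The first property is immediate.

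*Step 1: averaging with $T_b$.* Let $t\ge1$, and let $T\in\mathcal T$ satisfy $Q_T\prec\Omega_t$. Put $T'=(T+T_b)/2$ and $U=\Omega_t+\Omega-Q_b$, so that $U\succeq\Omega_t\succeq\Omega$. Since $Q_{T'}\preceq(Q_T+Q_b)/2$,
$$2\Omega_{(t+1)/2}=U+Q_b,\qquad2\big(\Omega_{(t+1)/2}-Q_{T'}\big)\succeq U-Q_T\succ0 .$$
Moreover, $\log|U+Q_b|-\log|U|\le\operatorname{tr}(U^{-1}Q_b)\le h$. Hence
$$\mathcal E_{(t+1)/2}\le h+f(T,\ \Omega_t+\Omega-Q_b).\tag{16}$$
Taking $t=3$ and a policy $T$ that attains $\mathcal E_3$, we obtain $\mathcal E_2-\mathcal E_3\le h$.

*Step 2: extrapolation to $t=\mu$.* By Lemma 2, $\mathcal E_t=\sum_i\log(1+y_i(t))$, where
$$y_i(t)=a_i^\top\big[(Q_a)_{J_i}-C_i^\top C_i+t(\Omega-Q_a)_{J_i}\big]^{-1}a_i .$$
We have $(Q_a)_{J_i}\succeq C_i^\top C_i$, because $C_i$ is a corner of $T_a$, and $(\Omega-Q_a)_{J_i}\succ0$. By simultaneous diagonalization, $y_i$ is a nonnegative combination of functions $t\mapsto1/(x+t)$ with $x\ge0$. Each of these satisfies
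$$\frac1{x+\mu}-\frac1{x+3}=\frac{(3-\mu)(x+2)}{x+\mu}\Big(\frac1{x+2}-\frac1{x+3}\Big)\le\frac6\mu\Big(\frac1{x+2}-\frac1{x+3}\Big).$$
Thus $y_i(\mu)-y_i(3)\le\frac6\mu\,(y_i(2)-y_i(3))$. Bernoulli's inequality gives
$$\frac{1+y_i(\mu)}{1+y_i(3)}\le1+\frac6\mu\cdot\frac{y_i(2)-y_i(3)}{1+y_i(3)}\le\Big(\frac{1+y_i(2)}{1+y_i(3)}\Big)^{6/\mu}.$$
Taking logarithms and summing over $i$, we get
$$\mathcal E_\mu-\mathcal E_3\le\frac6\mu(\mathcal E_2-\mathcal E_3)\le\frac{6h}\mu.\tag{17}$$

*Step 3: from entropy to trace.* Let $T$ attain $\mathcal E_\mu$, and put
$$X=T\Omega^{-1/2},\qquad R=\Omega^{-1/2}Q_b\Omega^{-1/2}.$$
Then $\|X\|<1$, $0\preceq R\preceq I$, and $\operatorname{tr}R=h$. Define $G=I-XX^\top\succ0$ and $Y=\frac12X(I-R)X^\top\succeq0$, and note that $G+Y\preceq I$. Since $(2I-R)^{-1}\preceq(I+R)/2$,
$$f(T,2\Omega-Q_b)=-\log\big|I-X(2I-R)^{-1}X^\top\big|\le-\log|G+Y| .$$
Concavity of the log-determinant gives
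$$\log|G|\le\log|G+Y|-\operatorname{tr}\big((G+Y)^{-1}Y\big)\le\log|G+Y|-\operatorname{tr}Y .$$
Furthermore, $-\log|G|=f(T,\Omega)\le\mathcal E_\mu$ and $\operatorname{tr}Y\ge\frac12(\|X\|_F^2-h)$. We now apply (16) with $t=1$:
$$\mathcal E_3\le\mathcal E_1\le h+\mathcal E_\mu-\tfrac12\big(\|X\|_F^2-h\big).$$
By (17), $\operatorname{tr}(\Omega^{-1}Q_T)=\|X\|_F^2\le3h+12h/\mu\le15h/\mu$. ∎

### F. Proof of Proposition 3

We use the notation of Appendix A and put $\bar\rho=\rho-\rho_{\min}$.

*Point 1.* Since $\tau\log|I+\Sigma/\tau|<\operatorname{tr}\Sigma$, the assumption $\rho\ge\rho_\infty$ gives $\bar\rho>\operatorname{tr}\tilde S$. We bound (14) from below using $\|\tilde Q\|\ge\operatorname{tr}\tilde Q/s$, and from above by taking $\lambda=2\|\tilde Q\|$:
$$(\bar\rho/s+\tau)\operatorname{tr}\tilde Q\le V_{\rho,\epsilon}(Q)\le(4\bar\rho+2\tau)\operatorname{tr}\tilde Q .$$
Optimality of $T_\epsilon$ implies $\operatorname{tr}\tilde Q_{T_\epsilon}\le4s\operatorname{tr}\tilde Q_{T_\star}$. The claim follows from $H(T)=\operatorname{tr}(\tilde Q_T(\Sigma+\tau I))$.

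*Point 2.* Take the plant of Section IV without $z$ and $u_0$, with $k=1$ and $m=s-2$, and with input weight $\theta$. Its cost is
$$b^2v^2+\theta\|u\|^2+\Big(y^\circ+\eta\sum_{j\le m}u_j\Big)^2,\qquad y^\circ=\eta\sum_{j\le m}\omega_j+\omega_{m+1}.$$
Give $v$ the variance $\sigma_-$, give $\omega_1,\dots,\omega_m$ the variance $\sigma_+$, and give $\omega_{m+1}$ a variance $\sigma\in(\sigma_-,\sigma_+)$. With $\alpha(x)=x/(x+\tau)$, set
$$b^2=\alpha(\sigma)/\alpha(\sigma_-)>1,\qquad\theta=\alpha(\sigma)/\alpha(\sigma_+),\qquad H^\circ=b^2\sigma_-+\sigma .$$
Then $H^\circ\le H_\star\le H^\circ+m\eta^2\sigma_+$. As $\sigma\downarrow\sigma_-$, we have $\theta\sigma_+/H^\circ\to\kappa/2$. We can therefore fix $\sigma$ such that
$$H^\circ+m\theta\sigma_+>\tfrac12\kappa mH^\circ.\tag{18}$$
Since $n\ge s$, there is $K$ such that $K^{-1}I\preceq S\preceq KI$ with probability at least $1-\delta$. We work on this event.

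Consider first the Wasserstein problem. Let $Q_{\rm id}$ be the cost matrix of the policy $u=0$, and let $Q^-$ be the matrix of the form $b^2v^2+(1-2m\eta^2/\theta)(y^\circ)^2$. By Young's inequality, every policy $u=U\mathbf w$ satisfies
$$Q_T\succeq Q^-+\tfrac\theta2U^\top U .$$
For small $\eta$, the matrices $Q_{\rm id}$ and $Q^-$ are positive semidefinite with norm $b^2$. They differ by $O(\eta^2)$, and only in the $\omega$-block, whose norm stays bounded away from $b^2$. Thus $\Delta(Q_{\rm id},g)-\Delta(Q^-,g)=O(\eta^2)$, uniformly in $g>b^2$.

The function $\Delta$ is convex in $Q$, with gradient $(I-Q/g)^{-1}S(I-Q/g)^{-1}\succeq K^{-1}I$. Hence (2) gives
$$V_\rho(Q_T)\ge V_\rho(Q_{\rm id})-O(\eta^2)+\frac\theta{2K}\|U\|_F^2,$$
uniformly in $\rho$. Every Wasserstein policy therefore has $\|U\|_F=O(\eta)$ and $H(T_0)=H^\circ+O(\eta)$. Fix $\eta>0$ so small that $H(T_0)\le(1+\delta)H_\star$ and that (18) still holds with $H_\star$ on its right-hand side.

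Consider next the Sinkhorn problem. The policy $u_j=-\omega_j$ has cost matrix $Q_{\rm db}=\alpha(\sigma)\Lambda^{-1}$. By (14),
$$\|\tilde Q_{T_\epsilon}\|\le V_{\rho,\epsilon}(Q_{\rm db})/\bar\rho\longrightarrow\alpha(\sigma)\qquad\text{as }\rho\to\infty,$$
uniformly on our event. Thus $Q_{T_\epsilon}\preceq(1+\zeta)Q_{\rm db}$ with $\zeta\to0$. We apply this inequality to the trajectory (13), now with $\omega_{m+1}=\theta/\eta$. The same expansion as in Section IV gives
$$(1+u_j)^2\le\zeta\,(m+\theta/\eta^2).$$
So every gain from $\omega_j$ to $u_j$ tends to $-1$, and
$$\liminf_{\rho\to\infty}H(T_\epsilon)\ge H^\circ+m\theta\sigma_+>\tfrac12\kappa mH_\star,$$
again uniformly on our event. Any sufficiently large $\rho$ has all the stated properties. ∎
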